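\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb E}
\newcommand{\prob}{\mathbb P}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Lat}{\mathcal L}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\herm}{\mathrm H}
\newcommand{\trans}{\mathrm T}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{\bf Remark}[section]
\newtheorem{example}{\bf Example}[section]

\title{Non-linear Fourier Features Attain\\ the Gaussian Limits of Sparse Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse recovery with random non-linear Fourier features has been measured against the randomly sampled discrete Fourier transform (DFT). We show that these features do strictly better than the DFT and match a matrix with independent Gaussian entries. Under a spectral condition on the kernel, order $D\ln(eN/D)$ data points suffice to recover all $D$-sparse combinations of $N$ random features. This order is optimal. When the number of data points is proportional to $N$, the constants agree too: the largest sparsity level at which basis pursuit recovers every vector is the Gaussian one, up to $o(N)$. For standard Gaussian data and frequencies, these results and the optimal restricted isometry property hold in every input dimension $d\ge(1+\epsilon)\ln N/\ln\varphi$, where $\varphi$ is the golden ratio. This dimension threshold is sharp for restricted isometry of linear order.
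\end{abstract}

\noindent\textbf{Keywords:} Random Fourier features, compressive sensing, restricted isometry, phase transitions, universality.

\section{Introduction}\label{sec:intro}

A learner observes independent and identically distributed (i.i.d.) inputs $x_1,\dots,x_M\in\R^d$ with responses $y_i=f(x_i)$, and wants to determine $f$ from as few observations as possible. We study this task when $f$ is a combination of $D$ out of $N$ non-linear Fourier features (NFFs), whose frequencies are drawn at random as in \cite{RR}.

\"Oz\c celikkale \cite{Oz} proved that basis pursuit recovers one such function, with random signs, from order $D\ln^2N$ data points when the kernel matrix is close enough to the identity. The benchmark in that work is the randomly sampled DFT, and the guarantee approaches the DFT guarantee as $d$ grows. How many data points the model actually needs was left open.

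We answer this question for random frequencies, and find that the right benchmark is the Gaussian matrix. Order $D\ln(eN/D)$ data points recover all $D$-sparse functions simultaneously. When $M$ is proportional to $N$, the null space of the feature matrix behaves like a uniformly random subspace, and the recovery thresholds are exactly the Gaussian ones. This happens already when $d$ is of order $\ln N$, although the $MN$ entries are then functions of only $O(N\ln N)$ random numbers.

\emph{Related work and contributions:} Sparse random feature expansions were analyzed through coherence in \cite{Hash}, and the conditioning of the feature matrix was studied in \cite{CS,CSW}. The restricted isometry property (RIP) is known for $M/\ln M\gtrsim D\ln^2D\ln N$ \cite{CS}, and for general bounded Riesz systems with order $D\ln^2D\ln N$ samples \cite{BDJR}. For flat unitary matrices, the order $D\ln(2D)\ln(eN/D)$ was recently reached in \cite{BIK}, and it cannot be improved for Walsh matrices \cite{Bl}. Thm.~\ref{thm:rip} removes all the excess logarithms for NFFs.

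Gaussian phase transitions have been observed for many ensembles \cite{DT}. They have been proved for independent entries \cite{OT}, and for a large class of structured matrices when the signal has random support and signs \cite{Chen}. These thresholds concern a single signal. Gaussian equivalence for training random feature models is known when $N$ is of order $d$ \cite{HL,MS} or $d^2$ \cite{Wen}, and for ridge regression when $N$ is polynomial in $d$ \cite{HLM}. Thm.~\ref{thm:exact} allows $N$ to be exponential in $d$. It also covers the simultaneous recovery of all signals, where the DFT does not have the Gaussian threshold. The sources of the proof techniques are given in Section~\ref{sec:app}.

\emph{Notation:} We write $j=\sqrt{-1}$ and $t_+=\max(t,0)$. The Euclidean and spectral norms are both written $\|\cdot\|$. The columns of $A$ indexed by $S$ form $A_S$, and $A_{SS'}$ is the block with rows $S$ and columns $S'$. The inner product of an $L^2$ space is $\langle\cdot,\cdot\rangle$. Positive constants $C,c$ may change from line to line. They depend only on the fixed parameters of the statement at hand, and never on $M,N,D,d$. ``With high probability'' means with probability tending to one as $N\to\infty$.

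\section{Signal Model and Problem Statement}

Let $p$ and $q$ be probability distributions on $\R^d$. Both of them, and $d$, may depend on $N$. The inputs $x_1,\dots,x_M\sim p$ and the frequencies $\omega_1,\dots,\omega_N\sim q$ are all independent. Put
\[
\phi_\omega(x)=e^{-j\omega^\trans x},\qquad \phi_k=\phi_{\omega_k},\qquad f_\theta=\sum_{k=1}^N\theta_k\phi_k\quad(\theta\in\C^N).
\]
The responses are $y_i=f_{\bar\theta}(x_i)$, where $\bar\theta$ is $D$-sparse, that is, it has at most $D$ non-zero entries. Thus $y=Z\bar\theta$, where $Z\in\C^{M\times N}$ has entries $Z_{ik}=\phi_k(x_i)$. We drop the factor $N^{-1/2}$ used in \cite{Oz}, which has no effect on recovery.

For a matrix $A\in\C^{M\times N}$, basis pursuit is the program
\begin{equation}\label{eq:bp}
\min_{\theta\in\C^N}\|\theta\|_1\quad\text{s.t.}\quad A\theta=A\bar\theta .
\end{equation}
We say that $A$ \emph{recovers} $\bar\theta$ if $\bar\theta$ is the unique minimizer. Let $D_*(A)$ be the largest $D$ such that $A$ recovers every $D$-sparse vector. Our aim is to compare $Z$ with the $M\times N$ matrix $G$ whose entries are i.i.d.\ circular complex Gaussian with variance one.

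\section{Performance Guarantees}

\subsection{Preliminaries: Kernel Matrix and Kernel Operator}

The kernel associated with $p$ is $\hat p(\omega-\omega')=\E_x e^{-j(\omega-\omega')^\trans x}$, and $\hat q$ is defined in the same way. The kernel matrix $K$ has entries $K_{kl}=\hat p(\omega_l-\omega_k)$, so that $\|f_v\|_{L^2(p)}^2=v^\herm Kv$. Our main parameter is
\begin{equation}\label{eq:lambda}
\lambda=\sup_{\|g\|_{L^2(p)}\le1}\E_\omega|\langle\phi_\omega,g\rangle|^2 .
\end{equation}
It is the largest eigenvalue of the integral operator with kernel $\hat p(\omega-\omega')$ on $L^2(q)$. It is also the squared norm of the integral operator with kernel $\phi_\omega(x)$, so it is unchanged when $p$ and $q$ are exchanged. Let $\lambda'$ be the same quantity with $\phi_\omega^2$ in place of $\phi_\omega$, and let
\[
k_{\max}=\max_{k\ne l}|\hat p(\omega_k-\omega_l)|,\qquad \tilde k_{\max}=\max_{i\ne i'}|\hat q(x_i-x_{i'})| .
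\]
We use two conditions.
\begin{itemize}
\item[(A1)] $\lambda\le N^{-1-\epsilon}$ for a fixed $\epsilon\in(0,1]$.
\item[(A2)] As $N\to\infty$, we have $\lambda'\to0$, and $k_{\max},\tilde k_{\max}\to0$ in probability.
\end{itemize}
Condition (A1) says that the features are spread over somewhat more than $N$ directions. Condition (A2) excludes nearly real features, nearly repeated frequencies and nearly repeated inputs. No rate is required in (A2).

\subsection{Main Results: Optimal Order and Exact Thresholds}

The first result covers all sparsity levels. Define
\[
\Delta_D=\max_{|S|\le D}\big\|M^{-1}Z_S^\herm Z_S-K_{SS}\big\|,\qquad W=D\ln(eN/D).
\]

\begin{theorem}\label{thm:rip}
Assume (A1), and let $1\le D,M\le N$. There is a constant $C=C(\epsilon)$ such that the following hold with probability at least $1-CN^{-7}$.
\begin{itemize}
\item[(i)] $\Delta_D\le C\big(\sqrt{W/M}+W/M+N^{-\epsilon/3}\big)$.
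\item[(ii)] If $\lambda_{\min}(K)\ge CN^{-\epsilon/3}$ and
\begin{equation}\label{eq:M}
M\ge C\,\lambda_{\min}(K)^{-2}\,D\ln(eN/D),
\end{equation}
then $Z$ recovers every $D$-sparse vector.
\end{itemize}
\end{theorem}

The second result identifies the constants. For a continuous real function $\Gamma$ on the unit sphere of $\C^N$, write
\[
\Gamma[A]=\min\{\Gamma(v):\ Av=0,\ \|v\|=1\}.
\]
With $g$ a standard complex Gaussian variable, let
\[
\psi(\rho)=\min_{t\ge0}\big\{\rho(1+t^2)+(1-\rho)\,\E(|g|-t)_+^2\big\}.
\]

\begin{theorem}\label{thm:exact}
Assume (A1) and (A2), and let $M/N\to\alpha\in(0,1)$.
\begin{itemize}
\item[(i)] For every deterministic sequence of $1$-Lipschitz functions $\Gamma=\Gamma_N$, we have $\Gamma[Z]-\Gamma[G]\to0$ in probability.
\item[(ii)] $\big(D_*(Z)-D_*(G)\big)/N\to0$ in probability.
\item[(iii)] Let $\bar\theta$ be any deterministic vector with $\rho N+o(N)$ non-zero entries, where $\rho\in(0,1)$. The probability that $Z$ recovers $\bar\theta$ tends to $1$ if $\alpha>\psi(\rho)$, and to $0$ if $\alpha<\psi(\rho)$.
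\end{itemize}
\end{theorem}

The optimal order persists for some kernel matrices that are far from the identity.

\begin{theorem}\label{thm:corr}
Let $\mathcal H\subset L^2(p)$ be a finite-dimensional subspace on which $\|h\|_{L^4}\le B\|h\|_{L^2}$. Assume that (A1) holds with the supremum in \eqref{eq:lambda} restricted to $g\perp\mathcal H$. For all $\lambda_0,\delta>0$ there is $C=C(\epsilon,B,\lambda_0,\delta)$ such that, if $CD\ln(eN/D)\le M\le N$ and $1\le D\le N$, then
\[
\prob\big(\lambda_{\min}(K)\ge\lambda_0\ \text{and}\ D_*(Z)<D\big)\le\delta .
\]
\end{theorem}

The proofs are given in Section~\ref{sec:app}.

\begin{remark}
The order $D\ln(eN/D)$ is optimal. Every matrix that recovers all $D$-sparse vectors, with $D\ge2$, has at least $cD\ln(eN/D)$ rows \cite[Ch.~10]{FR}.
\end{remark}

\begin{remark}\label{rem:rip}
If (A1) holds and $k_{\max}\to0$ in probability, then $\|K-I_N\|\to0$ in probability (Lemma~\ref{lem:K}). Hence, for fixed $\delta\in(0,1)$ and $C\delta^{-2}D\ln(eN/D)\le M\le N$, the matrix $M^{-1/2}Z$ has the RIP of order $D$ with constant $\delta$, with high probability. The usual guarantees for noisy data, approximately sparse vectors and thresholding algorithms follow \cite[Ch.~6]{FR}.
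\end{remark}

Condition (A1) is necessary for the RIP of linear order, up to the factor $N^{\epsilon}$.

\begin{lemma}\label{lem:nec}
If $D\lambda\to\infty$ and $D\le\min(M,N)$, then $M^{-1}\|Z_{\{1,\dots,D\}}\|^2\ge D\lambda/2$ with high probability.
\end{lemma}

\subsection{Comparison with the Randomly Sampled DFT}

The DFT is the case where $d=1$, the input is uniform on $\{0,\dots,N-1\}$ and the frequencies are the fixed numbers $2\pi k/N$. Here $K=I_N$ exactly. We recall an obstruction from \cite{CRT}. If $D$ divides $N$, the indicator function of a residue class modulo $D$ is a combination of $D$ features. If $D\to\infty$ and $M\le\frac12D\ln D$, then with high probability the inputs miss some class, and the matrix has a $D$-sparse null vector. For $N$ a power of two and $M/N\to\alpha\in(0,1)$, this gives
\[
D_*(\mathrm{DFT})=O(N/\ln N),\qquad\text{whereas}\qquad D_*(Z)=D_*(G)+o(N)\ge cN
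\]
under (A1) and (A2). So the kernel matrix alone does not determine the number of data points needed. In particular, our theorems cannot hold for all deterministic frequency sets with a well-conditioned kernel matrix.

\begin{example}[Logarithmic dimension]\label{ex:gauss}
Let $p=\mathcal N(0,\sigma^2I_d)$ and $q=\mathcal N(0,I_d)$, so that $\hat p(\omega)=e^{-\sigma^2\|\omega\|^2/2}$. Put
\[
b_\sigma=\tfrac12\big(1+\sqrt{1+4\sigma^2}\big),\qquad d_*=\ln N/\ln b_\sigma .
\]
A Gaussian integration, using $b_\sigma^2=b_\sigma+\sigma^2$, shows that $e^{-(b_\sigma-1)\|\omega\|^2/2}$ is an eigenfunction of the kernel operator with eigenvalue $b_\sigma^{-d}$. The kernel and this function are positive, so the Schur test gives $\lambda=b_\sigma^{-d}$. Likewise $\lambda'=b_{2\sigma}^{-d}\le\lambda$.

Fix $\sigma$ and let $d\ge(1+\epsilon)d_*$ and $M\le N$. Then (A1) holds. A ball of fixed radius $t$ has volume at most $(2\pi et^2/d)^{d/2}=o(N^{-2})$. By a union bound, the minimum distances between the $\omega_k$ and between the $x_i/\sigma$ tend to infinity in probability, which gives (A2). So Thm.~\ref{thm:rip}, Thm.~\ref{thm:exact} and Remark~\ref{rem:rip} all apply. If instead $d\le(1-\epsilon)d_*$, Lemma~\ref{lem:nec} shows that the RIP of order proportional to $N$ fails for every $M$.

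Conditions (A1) and (A2) also hold in any fixed dimension, including $d=1$, when $\sigma^d/N^2\to\infty$. Indeed, $b_\sigma\ge\sigma$ and $\prob(\sigma\|\omega_1-\omega_2\|\le t)=O(\sigma^{-d})$.
\end{example}

\begin{example}[Strongly correlated features]
In the same Gaussian model, let $d\ge N^{\epsilon}$ and allow any $\sigma^2\ge1/d$. At $\sigma^2=1/d$, the off-diagonal entries of $K$ tend to $e^{-1}$ and $\|K\|$ is of order $N$, so the theorem of \cite{Oz} does not apply.

Let $\mathcal H$ consist of the polynomials of degree at most $m=\lceil5/\epsilon\rceil$. Gaussian hypercontractivity gives $B=3^{m/2}$. By the Hermite expansion, the components of $\phi_\omega$ and $\phi_{\omega'}$ orthogonal to $\mathcal H$ have inner product
\[
e^{-\sigma^2(\|\omega\|^2+\|\omega'\|^2)/2}\sum_{n>m}\frac{(\sigma^2\omega^\trans\omega')^n}{n!}.
\]
Its modulus is at most $|\cos\angle(\omega,\omega')|^{m+1}$, so its mean square is at most $Cd^{-m-1}\le CN^{-5}$. Bounding the operator norm by the Hilbert--Schmidt norm verifies the hypothesis of Thm.~\ref{thm:corr} for large $N$.

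Moreover, $K$ dominates the Gram matrix of these components, whose off-diagonal part tends to zero in Frobenius norm. Its $k$th diagonal entry is the probability that a Poisson variable with mean $\sigma^2\|\omega_k\|^2$ exceeds $m$, and all these means are at least $1/2$ with high probability. Hence $\lambda_{\min}(K)\ge c(\epsilon)$ with high probability, and order $D\ln(eN/D)$ data points suffice again.
\end{example}

\section{Numerical Illustration}

We evaluate the formulas above at the parameters used in \cite{Oz}. No new simulations are reported, and the asymptotic values are not finite-sample guarantees.

For $\sigma=1$, the number $b_\sigma$ is the golden ratio and $d_*\approx2.08\ln N$. At $N=10^3$ this gives $d_*\approx14.4$, while the bound of \cite{Oz} reaches the DFT bound at $d\approx80$.

The recovery experiment in \cite{Oz} has $N=500$ and $d=20$, so $N\lambda\approx0.03$. For $M=100$, the threshold in Thm.~\ref{thm:exact}(iii) is $D\approx32$, by interpolation in \cite[Table~I]{Chen}. The coefficients in that experiment are real, and $G$ acts on real vectors as a real Gaussian matrix with $2M$ rows. If \eqref{eq:bp} is restricted to real vectors, Thm.~\ref{thm:energy} below and Gordon's bound \cite{CRPW} therefore give recovery up to the real Gaussian threshold for $2M$ equations, which is $D\approx67$. The reported error starts to grow at $D\approx60$, which is consistent with the real program.

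\section{Conclusions}

Random frequencies remove the arithmetic structure that limits the DFT. Under a spectral condition on the kernel, NFFs achieve the optimal order of data points for uniform recovery. Under a mild additional condition they have the Gaussian recovery thresholds. We have not determined the exact thresholds in the correlated setting of Thm.~\ref{thm:corr}, or how far below $d_*$ basis pursuit continues to work after the RIP has failed.

\section{Appendix}\label{sec:app}

We begin with three intermediate results. The first says that no combination of random features has heavy tails, apart from a part of small energy.

\begin{theorem}\label{thm:split}
Let $\mu$ be a probability measure with $L^2(\mu)$ separable. Let $r\ge2$, $\gamma\in(0,1]$ and $1\le D\le n\le N$. Let $\xi_1,\dots,\xi_n$ be i.i.d.\ random functions with $\|\xi_k\|_{L^r(\mu)}\le1$. Suppose that $t_1,\dots,t_D>0$ satisfy
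\begin{equation}\label{eq:tail}
\prob\big(|\langle\xi_1,g\rangle|>t_a\big)\le\frac an\Big(\frac aN\Big)^{\gamma}\qquad\text{for all }\|g\|_{L^2}\le1,\ 1\le a\le D,
\end{equation}
and put $\eta^2=\sum_at_a^2$. With probability at least $1-N^{-10}$, every $D$-sparse $v$ with $\|v\|\le1$ admits a decomposition
\[
\sum_kv_k\xi_k=f'+f'',\qquad\|f'\|_{L^r}\le180\sqrt r/\gamma,\qquad\|f''\|_{L^2}\le180\,\eta/\gamma .
\]
\end{theorem}

If $\E|\langle\xi_1,g\rangle|^2\le s$ for all unit $g$, Chebyshev's inequality gives \eqref{eq:tail} with $D=n$ and $t_a^2=snN^\gamma/a$. In that case
\begin{equation}\label{eq:eta}
\eta^2\le s\,n\,N^{\gamma}\ln(eN).
\end{equation}
We always apply the theorem with $\gamma=\epsilon/4$.

The second result is a central limit theorem for all evenly spread coefficient vectors at once, including those chosen after seeing the frequencies.

\begin{theorem}\label{thm:clt}
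Assume (A1) and (A2). For $L\ge1$ let
\[
\err_N(L)=\sup_{w,v}\Big|\E_xe^{j\re f_{w+v}}-e^{-\|v\|^2/4}\,\E_xe^{j\re f_w}\Big|,
\]
where $w,v\in\C^N$ have disjoint supports, $\|w\|\le L$ and $\|v\|_\infty\le L/\sqrt N$. For every fixed $L$, $\err_N(L)\to0$ in probability.
\end{theorem}

\begin{theorem}\label{thm:energy}
Assume (A1) and (A2), and let $M/N\to\alpha\in(0,\infty)$. Let $R=R_N$ be any deterministic function from the unit sphere of $\C^N$ to $[0,\infty]$ that is not identically infinite. Put
\[
\mathcal E(A)=\inf_{\|v\|=1}\big\{N^{-1}\|Av\|^2+R(v)\big\}.
\]
Then $\mathcal E(Z)-\mathcal E(G)\to0$ in probability.
\end{theorem}

Thm.~\ref{thm:rip} follows by applying Thm.~\ref{thm:split} first to the inputs and then to the frequencies. Thm.~\ref{thm:exact} follows from Thm.~\ref{thm:energy}, whose main ingredient is Thm.~\ref{thm:clt}.

Thm.~\ref{thm:split} is a variant of the selection theorems of Bourgain \cite{Bo} and Talagrand \cite{Ta}, and the use of a smooth norm that mixes $L^r$ with $L^2$ comes from Talagrand's approach. A greedy proof of Bourgain's theorem appears in \cite{BIK2}, and counting by short descriptions goes back to \cite{KW}. We include a proof because we need the hypothesis \eqref{eq:tail}. The treatment of the symmetrized sum in Section~\ref{sec:rip} follows \cite{MP}, and Section~\ref{sec:corr} is in the spirit of \cite{LM}. In Section~\ref{sec:energy}, the separation of the large coefficients is adapted from \cite{OT}, and the smoothing and polynomial approximation from \cite{MS}. The main new steps are the two-stage use of Thm.~\ref{thm:split} and the random-order argument for Thm.~\ref{thm:clt}.

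We use one discretization throughout. For $\kappa\in(0,1]$, let $\Lat_\kappa$ be the set of vectors in the unit ball of $\C^N$ whose entries have real and imaginary parts in $\kappa N^{-1/2}\mathbb Z$. Rounding toward zero maps the ball into $\Lat_\kappa$. It increases no entry in modulus and moves a vector by at most $\sqrt2\kappa$. By a volume comparison, for $1\le a\le N$ the number of $a$-sparse vectors in $\Lat_\kappa$ is at most
\begin{equation}\label{eq:count}
\binom Na\frac{\pi^a}{a!}\Big(\frac{2\sqrt N}\kappa\Big)^{2a}\le\Big(\frac{10N}{\kappa a}\Big)^{2a}.
\end{equation}

\subsection{Proof of Thm.~\ref{thm:split}}

\emph{A smooth norm.} Write $\xi_v=\sum_kv_k\xi_k$, and regard $\C^n$ as a coordinate subspace of $\C^N$. Define a norm on $L^2(\mu)$ by
\[
\|f\|_*^2=\min_{f=f'+f''}\big\{r^{-1}\|f'\|_{L^r}^2+\eta^{-2}\|f''\|_{L^2}^2\big\}.
\]
It suffices to prove $\|\xi_v\|_*\le180/\gamma$. The minimizing $f'$ is a proximal point of a closed convex function, so it is unique and depends continuously on $f$. Put $g_f=f''/\|f''\|_{L^2}$, with $g_f=0$ if $f''=0$.

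Let $\|\xi\|_{L^r}\le1$ and $z\in\C$. By optimality, the derivative of $r^{-1}\|\cdot\|_{L^r}^2$ at $f'$ in the direction $z\xi$ equals $2\eta^{-2}\re\langle z\xi,f''\rangle$. By the standard smoothness inequality for $L^r$, the quantity $\|f'+z\xi\|_{L^r}^2$ exceeds its first-order expansion by at most $(r-1)|z|^2$. Using the decomposition $(f'+z\xi)+f''$ and $\|f''\|_{L^2}\le\eta\|f\|_*$, we get
\begin{equation}\label{eq:smooth}
\|f+z\xi\|_*^2\le\|f\|_*^2+2\eta^{-1}|z|\,\|f\|_*\,|\langle\xi,g_f\rangle|+|z|^2 .
\end{equation}

\emph{Few indices are bad.} Let $\ell=\lceil13/\gamma\rceil$. Suppose $u\in\Lat_{1/4}\cap\C^n$ has exactly $a$ non-zero entries, $1\le a\le D$. Call an index $k$ outside its support \emph{bad for $u$} if $|\langle\xi_k,g_{\xi_u}\rangle|>t_a$. Given the functions indexed by the support, these events are independent. By \eqref{eq:tail}, the probability of at least $\ell a$ bad indices is at most
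\[
\binom n{\ell a}\Big[\frac an\Big(\frac aN\Big)^\gamma\Big]^{\ell a}\le\Big[\frac e\ell\Big(\frac aN\Big)^\gamma\Big]^{\ell a}.
\]
We sum over $u$ using \eqref{eq:count}. Since $1600(e/\ell)^\ell\le e^{-10}/2$ and $a\ln(eN/a)\ge\ln N$, the sum is at most
\[
\sum_{a=1}^D2^{-a}\Big(\frac a{eN}\Big)^{10a}\le N^{-10}.
\]
From now on, assume that each such $u$ has fewer than $\ell a$ bad indices.

\emph{Greedy selection.} Let $v\in\Lat_{1/4}\cap\C^n$ be non-zero and $D$-sparse. Let $v_1^*\ge v_2^*\ge\cdots$ be the moduli of its entries, padded with zeros. First select an index $k_1$ of a largest entry. Given $k_1,\dots,k_a$, let $u_a$ be the restriction of $v$ to these indices. Among the remaining indices in the support of $v$ that are not bad for $u_a$, select $k_{a+1}$ with $|v_{k_{a+1}}|$ maximal. Stop when there is no such index, and let $u$ be the final restriction.

At step $a$, fewer than $(\ell+1)a$ indices are selected or bad. So either $v^*_{(\ell+1)a+1}=0$, or the process continues with $|v_{k_{a+1}}|\ge v^*_{(\ell+1)a+1}$. Hence
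\[
\|u\|^2\ge\sum_{a\ge0}\big(v^*_{(\ell+1)a+1}\big)^2\ge\frac{\|v\|^2}{\ell+1}.
\]
Let $Q=\max_a\|\xi_{u_a}\|_*$. Summing \eqref{eq:smooth} along the selection and applying Cauchy--Schwarz gives
\[
Q^2\le2\eta^{-1}Q\sum_{a\ge1}|v_{k_{a+1}}|\,t_a+\|v\|^2\le2Q\|v\|+\|v\|^2 .
\]
Thus $\|\xi_u\|_*\le3\|v\|$.

The remainder $v-u$ is again a $D$-sparse lattice vector, with squared norm at most $\frac{\ell}{\ell+1}\|v\|^2$. Repeating the selection and summing the geometric series gives $\|\xi_v\|_*\le6(\ell+1)$. Finally, a general $D$-sparse vector in the unit ball differs from its rounding by a $D$-sparse vector of norm less than $1/2$. The supremum of $\|\xi_v\|_*$ over all such vectors is therefore at most $12(\ell+1)\le180/\gamma$. \qed

\subsection{Proof of Thm.~\ref{thm:rip}}\label{sec:rip}

\emph{The inputs.} For a unit vector $u\in\C^M$, let $h_u(\omega)=\sum_iu_i\phi_\omega(x_i)$. Apply Thm.~\ref{thm:split} and \eqref{eq:eta} to the functions $\omega\mapsto\phi_\omega(x_i)$, with $\mu=q$, $n=M$ and $s=\lambda$. Do this for each exponent $r_a=2\ln(eN/a)$, $1\le a\le D$. With probability at least $1-N^{-9}$ over the inputs, for all $u$ and $a$ we can write $h_u=h'+h''$ with
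\[
\|h'\|_{L^{r_a}(q)}\le C\sqrt{r_a},\qquad\|h''\|_{L^2(q)}^2\le CMN^{-1-3\epsilon/4}\ln(eN).
\]
For a sufficiently large constant $C_1$, Markov's inequality gives
\[
q\big(|h'|^2>C_1r_a\big)\le\Big(\frac a{eN}\Big)^2,\qquad
q\Big(|h''|^2>\frac{C_1M\ln(eN)}{aN^{\epsilon/2}}\Big)\le\frac a{2N}N^{-\gamma}.
\]
Both bounds are at most $\frac12(a/N)^{1+\gamma}$. Consequently, for all unit $u$,
\begin{equation}\label{eq:hu}
q\big(|h_u|>\sqrt M\,t_a\big)\le\Big(\frac aN\Big)^{1+\gamma},\qquad t_a^2=C\Big(\frac{\ln(eN/a)}M+\frac{\ln(eN)}{aN^{\epsilon/2}}\Big).
\end{equation}

\emph{The frequencies.} Fix inputs for which \eqref{eq:hu} holds. The columns of $Z$ are now i.i.d.\ functions of modulus one on $\{1,\dots,M\}$, which we equip with the uniform measure. The inner product of a column with a unit function $g$ is $M^{-1/2}h_u(\omega_k)$, where $u=\bar g/\sqrt M$. So \eqref{eq:hu} is exactly \eqref{eq:tail} with $n=N$. Since $\sum_{a\le D}\ln(eN/a)\le2W$, we have $\eta^2\le C(W/M+N^{-\epsilon/3})$. Apply Thm.~\ref{thm:split} with $r=4$. Outside an event of total probability at most $2N^{-9}$, every $D$-sparse unit vector $v$ satisfies
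\begin{equation}\label{eq:Zv}
Zv=z'+z'',\qquad\sum_i|z_i'|^4\le CM,\qquad\|z''\|^2\le C\big(W+MN^{-\epsilon/3}\big).
\end{equation}

\emph{Symmetrization.} Let $\zeta_i$ be independent random signs, and let $Y$ be the supremum of $\big|\sum_i\zeta_i|(Zv)_i|^2\big|$ over $D$-sparse unit vectors. Condition on a matrix satisfying \eqref{eq:Zv}, and fix $v$. The indices with $|z_i''|\ge|z_i'|$ contribute at most $4\|z''\|^2$. On the other indices $|(Zv)_i|\le2|z_i'|$. By Hoeffding's inequality, they contribute at most $C\sqrt{MW}$, except with probability $2e^{-20W}$.

Take a $1/4$-net of the unit sphere of each $D$-dimensional coordinate subspace. These nets have at most $\binom ND9^{2D}\le e^{6W}$ points in total, and $Y$ is at most twice the maximum over them. Since $W\ge\ln N$, we obtain
\[
\prob(Y>t)\le CN^{-9},\qquad t=C\big(\sqrt{MW}+W+MN^{-\epsilon/3}\big)\ge1 .
\]
Given the frequencies, the rows of $Z$ are i.i.d.\ and $\E_x|(Zv)_i|^2=v^\herm Kv$. The symmetrization inequality for convex increasing functions, together with $Y\le MD\le N^2$, yields
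\[
\E(M\Delta_D-2t)_+\le\E(2Y-2t)_+\le CN^{-7}.
\]
Hence $\prob(M\Delta_D>3t)\le CN^{-7}$, which proves (i).

\emph{Recovery.} By the null space property \cite[Ch.~4]{FR}, $D_*(Z)<D$ if and only if there is a unit null vector $v$ whose $D$ largest entries carry at least half of $\|v\|_1$. In that case $\|v\|_1\le2\sqrt D$. Cut $v$ into blocks $v^0,v^1,\dots$ of $D$ entries, in order of decreasing modulus. Then
\begin{equation}\label{eq:blocks}
\sum_m\|v^m\|\le1+\|v\|_1/\sqrt D\le3 .
\end{equation}
Expanding over pairs of blocks gives
\[
\lambda_{\min}(K)\le v^\herm\big(K-M^{-1}Z^\herm Z\big)v\le9\Delta_{2D}.
\]
Since $\lambda_{\min}(K)\le1$, condition \eqref{eq:M} implies $2D\le N$. By (i) at order $2D$, the last display is impossible under the hypotheses of (ii), once the constant there is large enough. \qed

\subsection{The Kernel Matrix}

\begin{lemma}\label{lem:K}
Assume (A1). With probability at least $1-N^{-10}$, we have $\|K\|\le C$ and
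\begin{equation}\label{eq:ui}
\sup_{\|v\|\le1}\E_x\big(|f_v|^2-T\big)_+\le C/T+CN^{-\epsilon/2}\qquad\text{for all }T>0 .
\end{equation}
If also $k_{\max}\to0$ in probability, then $\|K-I_N\|\to0$ in probability.
\end{lemma}

\begin{proof}
Apply Thm.~\ref{thm:split} and \eqref{eq:eta} with $\mu=p$, $\xi_k=\phi_k$ and $r=4$. This gives $f_v=f'+f''$ with $\|f'\|_{L^4}\le C$ and $\|f''\|_{L^2}^2\le CN^{-\epsilon/2}$. Hence $\|K\|\le C$. The inequality $(|f_v|^2-T)_+\le|f'|^4/T+2|f''|^2$ gives \eqref{eq:ui}.

For the last claim we use the case $r=2$, which has the following consequence after rescaling. Take at most $N$ i.i.d.\ Euclidean vectors whose second moment in every unit direction is at most $C\lambda$, and fix $\delta>0$. For large $N$, with probability at least $1-N^{-10}$, those vectors that have length at most $\delta$ form a matrix of norm at most $C\delta$.

Given $\omega_k$, the scalars $K_{kl}$, $l\ne k$, are i.i.d.\ with second moment at most $\lambda$. Since $k_{\max}\le\delta$ with high probability, a union bound over $k$ gives an event $\mathcal G$ of high probability on which $\|K\|\le C$ and every row of $K-I_N$ has length at most $C\delta$.

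Now fix $S\subset\{1,\dots,N\}$, and condition on frequencies outside $S$ for which $\|K_{S^cS^c}\|\le C$. The rows of $K_{SS^c}$ are i.i.d. By \eqref{eq:lambda}, their second moment in every unit direction is at most $C\lambda$. Applying the same consequence again gives $\E[1_{\mathcal G}\|K_{SS^c}\|]\le C\delta+o(1)$, uniformly in $S$. The matrix $K-I_N$ is four times the average over all $S$ of these blocks, padded with zeros. So $\E[1_{\mathcal G}\|K-I_N\|]\le C\delta+o(1)$, and $\delta$ is arbitrary.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:clt}}

We add the terms of $f_v$ in a random order. Most new features are then almost orthogonal to a bounded function of the earlier ones, and Bessel's inequality controls the rest.

Fix $\kappa\in(0,1)$ and an admissible pair $(w,v)$. Below, $k$ ranges over the support of $v$. Give these indices independent uniform times $\tau_k\in[0,1]$, and put
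\[
H_t=\exp\Big(j\re\Big(f_w+\sum_{k:\,\tau_k<t}v_k\phi_k\Big)\Big),\qquad m(t)=\E_\tau\E_xH_t .
\]
Let $H_{t,k}$ be the same function with the $k$th term omitted. It does not depend on $\tau_k$, and $|H_t-H_{t,k}|\le|v_k|$. Define
\[
a_k(t)=\max\big(|\E_xH_{t,k}\phi_k|,\,|\E_x\overline{H_{t,k}}\phi_k|\big),\qquad
b_k(t)=\max\big(|\E_xH_{t,k}\phi_k^2|,\,|\E_x\overline{H_{t,k}}\phi_k^2|\big).
\]

\emph{A deterministic estimate.} Differentiating $\E_\tau H_t=e^{j\re f_w}\prod_k\big(1+t(e^{j\re(v_k\phi_k)}-1)\big)$ gives
\[
m'(t)=\sum_k\E_\tau\E_x\big[H_{t,k}\,(e^{j\re(v_k\phi_k)}-1)\big].
\]
Up to an error $|z|^3/6$, we have $e^{j\re z}-1=j\re z-\frac14|z|^2-\frac14\re(z^2)$. Using $|\phi_k|=1$ and $|v_k|\le L/\sqrt N$, we obtain
\begin{equation}\label{eq:ode}
\Big|m'(t)+\tfrac14\|v\|^2m(t)\Big|\le\E_\tau\sum_k\Big(\frac L{\sqrt N}\,a_k(t)+\frac{L^2}N\,b_k(t)\Big)+\frac{L^3}{\sqrt N}.
\end{equation}
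For any $H$ with $|H|\le1$, Bessel's inequality gives $\sum_k|\E_xH\phi_k|^2\le\|K\|$. Apply it to $H_t$ and $\overline{H_t}$. When $\|K\|\le2$, it follows that for every $t$ and $\tau$,
\begin{equation}\label{eq:bessel}
\Big(\sum_ka_k(t)^2\Big)^{1/2}\le2+\|v\|\le3L .
\end{equation}
Let $I_k(t)$ be the indicator that $a_k(t)>\kappa/\sqrt N$ or $b_k(t)>\kappa$, and put
\[
X=\int_0^1\E_\tau\sum_kI_k(t)\,dt .
\]
Integrate \eqref{eq:ode} with the factor $e^{-(1-t)\|v\|^2/4}\le1$. The terms with $I_k(t)=0$ contribute at most $2L^2\kappa$. For the other terms use Cauchy--Schwarz, \eqref{eq:bessel} and $b_k\le1$. When $\|K\|\le2$, this gives
\begin{equation}\label{eq:m1}
\big|m(1)-e^{-\|v\|^2/4}m(0)\big|\le2L^2\kappa+3L^2\sqrt{X/N}+L^2X/N+L^3/\sqrt N .
\end{equation}

\emph{A superexponential tail bound for $X$.} Since $I_k(t)$ does not depend on $\tau_k$, we have $X=\E_\tau\sum_kI_k(\tau_k)$. Fix distinct times $\tau_k$. Reveal the frequencies outside the support of $v$ first, and then the others in the order of their times. The function $H_{\tau_k,k}$ is known before $\omega_k$ is revealed. By Chebyshev's inequality and the definitions of $\lambda$ and $\lambda'$, the conditional probability of $I_k(\tau_k)=1$ is at most
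\[
\pi_N=2(N\lambda+\lambda')/\kappa^2,
\]
which tends to zero. Successive conditioning shows that $\pi_N^{-\sum_kI_k(\tau_k)}$ has expectation at most $2^N$ over the frequencies. By Jensen's inequality in $\tau$, so does $\pi_N^{-X}$. Therefore
\[
\prob(X>\kappa^2N)\le\big(2\pi_N^{\kappa^2}\big)^N .
\]

\emph{All pairs.} By \eqref{eq:count}, at most $(10/\kappa)^{4N}$ admissible pairs have $w/L,v/L\in\Lat_\kappa$. Since $\pi_N\to0$, with high probability $X\le\kappa^2N$ for all of them. Also $\|K\|\le2$ with high probability, by Lemma~\ref{lem:K}. On this event, rounding a general admissible pair keeps it admissible and changes the expression defining $\err_N(L)$ by at most $CL\kappa$. Thus \eqref{eq:m1} gives $\err_N(L)\le CL^2\kappa+L^3/\sqrt N$ with high probability. As $\kappa$ is arbitrary, the theorem follows. \qed

\subsection{Proof of Thm.~\ref{thm:energy}}\label{sec:energy}

With high probability, $\|G\|\le C\sqrt N$ and $\|Z\|\le C\sqrt N$. The second bound follows from Thm.~\ref{thm:rip}(i) with $D=N$ and Lemma~\ref{lem:K}. If $M>N$, we apply these to $Z^\trans$ with $\epsilon/2$ in place of $\epsilon$.

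By Lemma~\ref{lem:K}, Thm.~\ref{thm:clt} and a diagonal argument, there are high-probability sets of frequencies on which \eqref{eq:ui} holds, $\|K-I_N\|\to0$ uniformly, and $\err_N(L)\to0$ uniformly for each $L$. Steps 2--4 below are conditional on such frequencies.

\emph{Step 1: discretization.} Fix $\kappa\in(0,1)$. For $u\in\Lat_\kappa$, let $R_\kappa(u)$ be the infimum of $R$ over the unit vectors that round to $u$. Discard the points where it is infinite. On the events above, replacing the sphere and $R$ by the remaining points and $R_\kappa$ changes $\mathcal E(Z)$ and $\mathcal E(G)$ by at most $C\kappa$.

Let $\nu\in(0,1)$ be a constant to be chosen in Step 3. Write each point as $u=w+v$, where $w$ keeps the entries of modulus greater than $(\nu N)^{-1/2}$. Then $w$ has at most $\nu N$ non-zero entries. Let $\mathcal V_w$ be the class of points with a given $w$; we consider only non-empty classes. For functions $z_1,\dots,z_M:\mathcal V_w\to\C$, which we call rows, define
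\[
F_w(z_1,\dots,z_M)=-\frac1\beta\ln\sum_{u\in\mathcal V_w}\exp\Big(-\beta\sum_i|z_i(u)|^2-\beta NR_\kappa(u)\Big),\qquad\beta=\frac2\kappa\ln\frac{10}\kappa .
\]
By \eqref{eq:count}, $F_w$ is within $\kappa N$ of the minimum of $\sum_i|z_i(u)|^2+NR_\kappa(u)$ over $\mathcal V_w$. We compare the rows of $Z$ with partly Gaussian rows:
\[
z_i(w+v)=f_w(x_i)+f_v(x_i),\qquad\tilde z_i(w+v)=f_w(\tilde x_i)+(\tilde Gv)_i .
\]
Here $\tilde x_i$ and $\tilde G$ are independent copies of $x_i$ and $G$. Put $m_w=\E F_w(\tilde z_1,\dots,\tilde z_M)$.

\emph{Step 2: one row.} Let $\Av$ denote averaging with respect to any fixed probability distribution on $\mathcal V_w$. For a row $z$, put
\[
Y(z)=\Av e^{-\beta|z(u)|^2}\in(0,1],\qquad J(z)=-\beta^{-1}\ln Y(z)\ge0 .
\]
Jensen's inequality gives $(J(z)-T)_+\le\Av(|z(u)|^2-T)_+$. By \eqref{eq:ui} and Gaussian tail bounds, we can choose $T=T(\kappa)$, \emph{independent of $\nu$}, so that for large $N$
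\begin{equation}\label{eq:rowtail}
\E(J(z_1)-T)_++\E(J(\tilde z_1)-T)_+\le\kappa^2 .
\end{equation}
We claim that, uniformly in $w$ and in the averaging distribution,
\begin{equation}\label{eq:row}
\E\min(J(z_1),T)-\E\min(J(\tilde z_1),T)\to0 .
\end{equation}
The quantity $\min(J,T)$ is a continuous function of $Y\in[0,1]$. By polynomial approximation, it suffices to compare $\E Y(z_1)^n$ with $\E Y(\tilde z_1)^n$ for each fixed $n$. Now $Y(z)^n$ is an average, over points $w+v^1,\dots,w+v^n$ of the class, of
\[
\exp\Big(-\beta\sum_{a=1}^n|z(w+v^a)|^2\Big)=\E_\zeta\exp\Big(j\re\sum_{a=1}^n\zeta_a\,z(w+v^a)\Big),
\]
where the $\zeta_a$ are i.i.d.\ circular complex Gaussian with variance $4\beta$.

Fix $\zeta$, and put $w'=(\sum_a\zeta_a)w$ and $v'=\sum_a\zeta_av^a$. The last exponential has expectation $\E_xe^{j\re f_{w'+v'}}$ for $z=z_1$, and $e^{-\|v'\|^2/4}\E_xe^{j\re f_{w'}}$ for $z=\tilde z_1$. The pair $(w',v')$ is admissible in Thm.~\ref{thm:clt} with $L=1+\nu^{-1/2}\sum_a|\zeta_a|$. So the two moments differ by at most $\E_\zeta\err_N(L)$. This tends to zero by bounded convergence, which proves \eqref{eq:row}.

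\emph{Step 3: all rows and all classes.} Let $J_i$ be the function $J$ for the distribution with weights proportional to
\[
\exp\Big(-\beta\sum_{l<i}|z_l(u)|^2-\beta\sum_{l>i}|\tilde z_l(u)|^2-\beta NR_\kappa(u)\Big).
\]
This distribution is independent of $z_i$ and $\tilde z_i$. Inserting $z$ as the $i$th row increases $F_w$ by $J_i(z)$. Write $\E_i$ for the expectation given $x_1,\dots,x_i$. Telescoping the quantities $\E_iF_w(z_1,\dots,z_i,\tilde z_{i+1},\dots,\tilde z_M)$ gives
\[
F_w(z_1,\dots,z_M)-m_w=\sum_{i=1}^M\big(\E_iJ_i(z_i)-\E_{i-1}J_i(\tilde z_i)\big).
\]
With $U_i=\E_i\min(J_i(z_i),T)\in[0,T]$, the right side equals
\[
\sum_i\big(U_i-\E_{i-1}U_i\big)+\sum_i\big(\E_{i-1}U_i-\E_{i-1}J_i(\tilde z_i)\big)+\sum_i\E_i\big(J_i(z_i)-T\big)_+ .
\]
By the Azuma--Hoeffding inequality, the first sum exceeds $\kappa M$ in modulus with probability at most $2e^{-2\kappa^2M/T^2}$. By \eqref{eq:count}, we can choose $\nu$ so small that there are at most $e^{\kappa^2M/T^2}$ classes for large $N$. With high probability, the first sum is then at most $\kappa M$ in modulus for every class.

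By \eqref{eq:rowtail} and \eqref{eq:row}, the second sum is at most $(\kappa^2+o(1))M$ in modulus. The third sum is non-negative. So with high probability $F_w\ge m_w-C\kappa N$ for all $w$.

An upper bound is needed only for one class, chosen to minimize $m_w$. This choice does not depend on the inputs. By \eqref{eq:rowtail} and Markov's inequality, its third sum exceeds $\kappa M$ with probability at most $\kappa$. Together with Step 1, we conclude that
\begin{equation}\label{eq:mw}
\big|\mathcal E(Z)-N^{-1}\min_wm_w\big|\le C\kappa\qquad\text{with probability at least }1-\kappa-o(1).
\end{equation}

\emph{Step 4: the large entries.} The same argument applies to $G$, with $f_u(x_i)$ replaced by $(Gu)_i$. In that case $z_i$ and $\tilde z_i$ have the same law, so \eqref{eq:row} is trivial. We get \eqref{eq:mw} for $\mathcal E(G)$, with numbers $m_w^G$ in place of $m_w$. It remains to compare the two families of numbers.

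Let $e_1$ be the first coordinate vector of $\C^M$, and define
\[
\Psi_w(t)=\E\min_{w+v\in\mathcal V_w}\big\{\|te_1+N^{-1/2}\tilde Gv\|^2+R_\kappa(w+v)\big\},\qquad
V_w^2=\frac1N\sum_i|f_w(\tilde x_i)|^2 .
\]
By the unitary invariance of $\tilde G$, the number $m_w/N$ is within $\kappa$ of $\E\Psi_w(V_w)$. Expanding the square shows that $|\Psi_w(t)-\Psi_w(s)|\le|t^2-s^2|+C|t-s|$.

Truncate $|f_w|^2$ at a large level, and use \eqref{eq:ui}, the variance bound for the truncated sum, and $\|K-I_N\|\to0$. This gives $\E\big|V_w^2-\alpha\|w\|^2\big|\to0$ uniformly in $w$. Hence $m_w/N$ is within $\kappa+o(1)$ of $\Psi_w(\sqrt\alpha\|w\|)$, uniformly in $w$. The same holds for $m_w^G/N$. Therefore $|\mathcal E(Z)-\mathcal E(G)|\le C\kappa$ with probability at least $1-2\kappa-o(1)$, where $C$ does not depend on $\kappa$. \qed

\subsection{From Thm.~\ref{thm:energy} to Thm.~\ref{thm:exact}}

We use two standard facts about a complex Gaussian $m\times n$ matrix with $m/n$ converging to a limit in $(0,1)$. With high probability, its $m$ singular values lie in $[c\sqrt n,C\sqrt n]$, and its null vectors satisfy Kashin's inequality $\|v\|_1\ge c\sqrt n\|v\|$. See \cite[Ch.~9--10]{FR}; the proofs are the same over $\C$.

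\emph{Part (i).} The transpose $Z^\trans$ is a feature matrix with $p$ and $q$ exchanged, and it satisfies (A1) and (A2). Apply Thm.~\ref{thm:energy} to it with $R=0$. It follows that the $M$ singular values of $Z$ are at least $c\sqrt N$ with high probability. So for $A\in\{Z,G\}$, every unit vector $v$ is within $C\|Av\|/\sqrt N$ of a unit null vector of $A$. Since $\Gamma$ is $1$-Lipschitz, for each $\kappa>0$ we get
\[
\Gamma[A]-C\kappa\le\min_{\|v\|=1}\Big\{\Gamma(v)+\frac{\|Av\|^2}{\kappa N}\Big\}\le\Gamma[A].
\]
Apply Thm.~\ref{thm:energy} with $R=\kappa(\Gamma-\min\Gamma)$, and then let $\kappa\to0$.

\emph{Part (ii).} Apply (i) to $\|v\|_1/\sqrt N$. With high probability, the unit null vectors of both matrices satisfy $\|v\|_1\ge c_0\sqrt N$ for a constant $c_0>0$. The function
\[
\Gamma_D(v)=N^{-1/2}\min_{|S|=D}\big(\|v_{S^c}\|_1-\|v_S\|_1\big)
\]
is $1$-Lipschitz and non-increasing in $D$. By the null space property, $D_*(A)\ge D$ if and only if $\Gamma_D[A]>0$.

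Fix $0<\kappa<(1-\alpha)/3$ and put $m=\lceil\kappa N\rceil$. Let $D+m\le N$, and let $v$ be a unit null vector with $\Gamma_D(v)>0$. More than half of $\|v\|_1$ lies outside its $D$ largest entries, and the next $m$ entries carry at least a fraction $\kappa$ of this amount. Hence $\Gamma_{D+m}(v)\le\Gamma_D(v)-c_0\kappa$. It follows that
\[
\Gamma_D[A]\le c_0\kappa\quad\Longrightarrow\quad D_*(A)<D+m .
\]
By (i), with high probability $|\Gamma_D[Z]-\Gamma_D[G]|\le c_0\kappa$ for each of the boundedly many multiples $D\le N$ of $m$. Take the least multiple that exceeds $D_*(G)$. Since $D_*(G)\le M$, it satisfies $D+m\le N$ for large $N$. Then $\Gamma_D[G]\le0$, so $D_*(Z)<D+m\le D_*(G)+2m$. The same argument applies with $Z$ and $G$ exchanged, and $\kappa$ is arbitrary.

\emph{Part (iii).} Let $s$ be the sign vector of $\bar\theta$ and $S$ its support. The function
\[
\Gamma_s(v)=N^{-1/2}\big(\re(s^\herm v)+\|v_{S^c}\|_1\big)
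\]
is $1$-Lipschitz, and $\sqrt N\,\Gamma_s$ is the directional derivative of $\|\cdot\|_1$ at $\bar\theta$. So $A$ recovers $\bar\theta$ if $\Gamma_s[A]>0$, and fails if $\Gamma_s[A]<0$. The law of $\Gamma_s[G]$ depends only on $|S|$.

We use the following result \cite[Thm.~1 and Prop.~4]{Chen}. Take a vector with a uniformly random support of size $\rho N+o(N)$ and independent uniform phases. Then $G$ recovers it with probability tending to $1$ if $\alpha>\psi(\rho)$, and to $0$ if $\alpha<\psi(\rho)$. Thus, with high probability, $\Gamma_s[G]\ge0$ in the first case and $\Gamma_s[G]\le0$ in the second. To apply (i), we need these inequalities with a margin.

Let $|S|=\rho_1N+o(N)$ with $0<\rho_1<\alpha$, and let $\rho_1<\rho_2<1$. Extend $s$ to a sign vector $s'$ with support $S'$ of size $\rho_2N+o(N)$. Choose the new positions and phases uniformly and independently of $G$. We claim that, with high probability,
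\begin{equation}\label{eq:gap}
\Gamma_{s'}[G]\le\Gamma_s[G]-c .
\end{equation}
Let $v$ attain $\Gamma_s[G]$. From $G_Sv_S=-G_{S^c}v_{S^c}$ and the singular value bounds, $\|v_{S^c}\|\ge c$. Projecting onto the orthogonal complement of the range of $G_S$ shows that $v_{S^c}$ is a null vector of a Gaussian $(M-|S|)\times(N-|S|)$ matrix. Hence $\|v_{S^c}\|_1\ge c\sqrt N$. Given $G$, the difference
\[
\Gamma_{s'}(v)-\Gamma_s(v)=N^{-1/2}\sum_{k\in S'\setminus S}\big(\re(\overline{s_k'}v_k)-|v_k|\big)
\]
then has mean at most $-c$ and variance $O(1/N)$. This proves \eqref{eq:gap}.

On $(0,1)$ the function $\psi$ is concave, hence continuous, and $\psi(\rho)>\rho$. If $\alpha>\psi(\rho)$, take $\rho_1=\rho$ and $\rho_2>\rho$ with $\alpha>\psi(\rho_2)$. If $\alpha<\psi(\rho)$, take $\rho_2=\rho$ and $\rho_1<\min(\rho,\alpha)$ with $\alpha<\psi(\rho_1)$. By \eqref{eq:gap}, the Gaussian minimum for the sign vector of $\bar\theta$ is at least $c$ in the first case and at most $-c$ in the second, with high probability. Part (i) transfers its sign to $Z$. \qed

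\subsection{Proof of Thm.~\ref{thm:corr}}\label{sec:corr}

Since $N\ge C$, we may assume that $N$ is large. Let $P$ be the orthogonal projection onto $\mathcal H$. The functions $(\phi_k-P\phi_k)/(1+B)$ have $L^4$ norm at most one, and second moment at most $N^{-1-\epsilon}$ in every unit direction. By Thm.~\ref{thm:split} and \eqref{eq:eta}, with probability at least $1-N^{-10}$ every unit $v$ satisfies
\[
f_v=Pf_v+f'+f'',\qquad\|f'\|_{L^4}\le C,\qquad\|f''\|_{L^2}\le CN^{-\epsilon/4}.
\]
Fix such frequencies with $\lambda_{\min}(K)\ge\lambda_0$. Put $h=Pf_v+f'$ and $s=\|f_v\|_{L^2}\ge\sqrt{\lambda_0}$. Then $\|h\|_{L^2}\ge s/2$ and $\|h\|_{L^4}\le Bs+C\le Cs$. H\"older's inequality gives $\|h\|_{L^1}\ge\|h\|_{L^2}^3/\|h\|_{L^4}^2\ge cs$. Hence $\|f_v\|_{L^1}\ge c$ for all unit $v$.

Let $\mathcal C$ be the set of unit vectors with $\|v\|_1\le2\sqrt D$, and write $|z|_1=|\re z|+|\im z|$. Symmetrization and the contraction principle \cite[Ch.~4]{LT} give, with independent random signs $\zeta_i$,
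\[
\E\sup_{v\in\mathcal C}\Big|\frac1M\sum_i|f_v(x_i)|_1-\E_x|f_v|_1\Big|\le\frac CM\,\E\sup_{v\in\mathcal C}|\zeta^\trans Zv| .
\]
By \eqref{eq:blocks}, the last supremum is at most $3\sqrt M\max_{|S|=D}\|u_S\|$, where $u=M^{-1/2}Z^\trans\zeta$. Each entry satisfies $\E e^{|u_k|^2/C}\le2$, by Hoeffding's inequality. Jensen's inequality then gives
\[
\E\max_{|S|=D}\|u_S\|^2\le CD\,\E\ln\Big(\frac1D\sum_ke^{|u_k|^2/C}\Big)\le CW .
\]
So the expected deviation is at most $C\sqrt{W/M}$. If $D_*(Z)<D$, then $\mathcal C$ contains a null vector, and the deviation is at least $c$. Markov's inequality completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:nec}}

The operator with kernel $\phi_\omega(x)$ is Hilbert--Schmidt. So there are unit functions $g\in L^2(p)$ and $h\in L^2(q)$ with $\E_\omega[h(\omega)\phi_\omega(x)]=\sqrt\lambda\,\overline{g(x)}$ and $\E_x[g(x)\phi_\omega(x)]=\sqrt\lambda\,\overline{h(\omega)}$. These identities imply $|g|,|h|\le\lambda^{-1/2}$. The average
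\[
U=\frac1{MD}\sum_{i\le M}\sum_{k\le D}g(x_i)\,Z_{ik}\,h(\omega_k)
\]
has mean $\sqrt\lambda$. Only terms that share a row or a column are correlated, so
\[
\operatorname{Var}U\le\frac1{MD}+\frac{\lambda\,\E|g|^4}M+\frac{\lambda\,\E|h|^4}D\le\frac3D=o(\lambda).
\]
The averages $M^{-1}\sum_i|g(x_i)|^2$ and $D^{-1}\sum_{k\le D}|h(\omega_k)|^2$ have mean one and variance at most $1/(D\lambda)\to0$. Testing the matrix against these two vectors gives $\|Z_{\{1,\dots,D\}}\|\ge(1-o(1))\sqrt{MD\lambda}$ with high probability. \qed

\end{document}
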